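# Equivariant Approximation with Vector Gates by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Jing et al. (2021b) state that one *geometric vector perceptron* with six gated vector outputs can approximate any continuous equivariant vector function. We give a short, self-contained proof based on one observation: the gate values that work at a given input form a convex set, so they can be averaged. The statement needs a correction, because it is false if its error constant must be uniform over the whole non-compact domain. We prove the stated bound for every admissible target and input, with a constant that depends continuously on the input. The same argument gives a uniform constant in every case where one exists.

## 1. Introduction

Networks for 3D molecular data often scale geometric vectors by invariant gates. Jing et al. (2021b) add such gates to the geometric vector perceptron (GVP) and state a universal approximation theorem for the resulting layer. Earlier proofs of results of this kind first represent the target as a combination of input vectors with continuous invariant coefficients.

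*Coordinate arguments*, including the original proof, expand the target in a basis of three input vectors and split each coefficient into positive and negative parts. These parts are approximated with the invariant theorem of Jing et al. (2021a), whose proof puts the input in a canonical orientation and recovers its coordinates from norms.

*Polynomial arguments* approximate the target by an equivariant polynomial through group averaging (Yarotsky, 2018; Dym & Maron, 2020). Invariant theory then expresses that polynomial through inner products and input vectors (Villar et al., 2021). This uses one coefficient per input vector, so it does not directly give six channels.

Our proof needs no representation of the target. It takes a constant gate that works at each input, keeps finitely many by compactness, and averages them. The averaging is the partition-of-unity device from Michael's (1956) work on continuous selections, and our contribution is its application to this layer. The only approximation theorem we import is Stone–Weierstrass.

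## 2. Gated Geometric Vector Perceptrons

An input $\mathbf V\in\mathbb R^{\nu\times3}$ has rows $\mathbf v_1,\dots,\mathbf v_\nu$, where $\nu\ge3$. A function $F$ with values in row vectors is *equivariant* if $F(\mathbf VR)=F(\mathbf V)R$ for all $R\in O(3)$. A *form* is the sum of the vector outputs of a GVP with no scalar inputs and $\mu=6$:

$$
f(\mathbf V)=\sigma_g\big(N(\|\mathbf W_h\mathbf V\|)\big)^T\,\mathbf W_\mu\mathbf W_h\mathbf V,
\qquad
N(x)=\mathbf W_g\,\sigma^+(\mathbf W_mx+\mathbf b_m)+\mathbf b_g\in\mathbb R^6. \tag{1}
$$

Norms are Euclidean and are taken row by row. The gate $\sigma_g$ is the logistic sigmoid, and $\sigma^+$ is continuous with limits $0$ at $-\infty$ and $1$ at $+\infty$. As in the original theorem, the hidden widths $h$ and $m$ are unrestricted.

Fix $b>0$. Let $\Omega^\nu$ consist of the inputs with $\mathbf v_1,\mathbf v_2,\mathbf v_3$ linearly independent and $0<\|\mathbf v_i\|\le b$ for all $i$. Its closure is the compact set
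$$K=\{\mathbf V:\|\mathbf v_i\|\le b\text{ for all }i\}.$$
The published claim is that, for every continuous equivariant $F:\Omega^\nu\to\mathbb R^3$ and every $\epsilon>0$, some form satisfies

$$
|F(\mathbf V)_i-f(\mathbf V)_i|<6bC\epsilon\qquad(i=1,2,3,\ \ \mathbf V\in\Omega^\nu) \tag{2}
$$

with a finite $C>0$. Its proof writes $F=\sum_{i=1}^3c_i\mathbf v_i$ and takes $C$ to be the maximum of the $|c_i|$.

**The constant.** No proof can establish this claim with a single finite $C$. Every form is bounded on $K$, whereas the admissible target $\mathbf v_1/\|\mathbf v_1\|^2$ is unbounded.

Assuming that the $c_i$ are bounded does not repair it. Take $F=\sin(1/\|\mathbf v_2\|)\,\mathbf v_1$, and let $\mathbf v_2=(0,t,0)$ tend to zero with $\mathbf v_1=(b,0,0)$ and the other rows fixed. Every form converges along this path, while $F(\mathbf V)_1$ oscillates between $\pm b$. The uniform error is therefore at least $b$.

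Allowing $C$ to depend on $\epsilon$ would only assert that $F$ is bounded, since one could take $f=0$. We therefore require $C$ to be independent of $\epsilon$.

**Pointwise gates.** For $F$ defined on $K$, a matrix $A\in\mathbb R^{6\times\nu}$ and $\delta>0$, consider the condition

$$
\text{for each }\mathbf V\in K\text{ there is }a\in(0,\infty)^6\text{ with }\|F(\mathbf V)-a^TA\mathbf V\|<\delta. \tag{3}
$$

It concerns one input at a time, and does not ask $a$ to be continuous, bounded or invariant.

**Theorem.** *Let $F:\Omega^\nu\to\mathbb R^3$ be continuous and equivariant.*

*(a) There is a continuous $C:\Omega^\nu\to(0,\infty)$ such that, for every $\epsilon>0$, some form satisfies (2) with $C=C(\mathbf V)$. In particular, a constant $C$ works on each compact subset of $\Omega^\nu$.*

*(b) A constant $C$ works on all of $\Omega^\nu$ if and only if $F$ extends continuously to $K$ and, for every $\delta>0$, the extension satisfies (3) for some $A$. Every constant $C>0$ then works.*

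*(c) If the $c_i$ are bounded, as the original proof assumes, or if $\nu\le5$, then a constant $C$ works on all of $\Omega^\nu$ if and only if $F$ is uniformly continuous.*

The Appendix contains the complete proof.

## 3. Results

**Comparison with the original proof.** All three parts follow from a three-step lemma showing that (3) implies uniform approximation. The lemma uses no canonical orientation, no coefficient functions, no splitting by sign and no separate theorem about invariant GVPs.

It also avoids a gap. The original proof applies $\sigma_g^{-1}$ to the positive and negative parts of $c_i/C$, but at every input at least one of them is $0$, where $\sigma_g^{-1}$ is undefined. Averages of finitely many positive gates stay away from $0$ automatically.

**Channels and scalar inputs.** The proof of (a) uses only four nonzero output channels. It also covers scalar inputs $\mathbf s$ in a compact set $S$: replace $K$ by $S\times K$ and append $\mathbf s$ to the vector of norms.

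**Six or more inputs.** For $\nu\ge6$, condition (3) cannot be dropped from (b), even for polynomial targets. Let
$$F(\mathbf V)=\sum_{i=1}^\nu\big(\|\mathbf v_i\|^2-b^2/2\big)\mathbf v_i,$$
and take any form, with $A=\mathbf W_\mu\mathbf W_h$. There is $z\ne0$ with $Az\le0$ entrywise: use a kernel vector if one exists, and $-A^{-1}\mathbf 1$ otherwise. Scale it so that $\max_i|z_i|=b/2$. Choose $\mathbf v_i$ with first coordinate $z_i$, of length $b$ if $z_i>0$ and length $b/2$ otherwise. Then $f(\mathbf V)_1\le0$ because the gates are positive, while $F(\mathbf V)_1\ge b^3/8$. By continuity, the uniform error on $\Omega^\nu$ is at least $b^3/8$.

## 4. Conclusion

On the closed domain, a gated GVP can approximate a continuous equivariant target uniformly as soon as its gates can do so one input at a time. This gives a short proof of the corrected approximation theorem and identifies exactly the targets for which the published uniform bound holds.

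## Appendix

Like the original argument, ours uses the classical property of dense layers (Cybenko, 1989): *on a compact subset of $\mathbb R^h$, every continuous $\mathbb R^6$-valued function is a uniform limit of networks $N$ as in (1).* A standard proof is included at the end.

**Lemma.** *Let $F:K\to\mathbb R^3$ be continuous and equivariant. If (3) holds for $A$ and $\delta$, then some form satisfies $\|F-f\|<2\delta$ on $K$.*

*Proof.* Write $e(a,\mathbf V)=\|F(\mathbf V)-a^TA\mathbf V\|$, which is convex in $a$.

First, we choose norms that determine $e$, by the usual polarization argument (cf. Dym & Gortler, 2022). Let $\mathbf W_h\mathbf V$ have rows $\mathbf v_i+\mathbf v_j$ for $i\le j$, and let $r(\mathbf V)\in\mathbb R^h$ list their norms. These determine all inner products $\mathbf v_i\cdot\mathbf v_j$. So if $r(\mathbf V)=r(\mathbf V')$, then $\mathbf v_i\mapsto\mathbf v_i'$ defines a linear isometry of the spans, which extends to some $R\in O(3)$. By equivariance, $e(a,\mathbf V)=e(a,\mathbf V')$.

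Next, we average. For $a\in(0,\infty)^6$, define the compact set
$$Z_a=\{r(\mathbf V):\mathbf V\in K,\ e(a,\mathbf V)\ge\delta\}.$$
By the first step, $r(\mathbf V)\notin Z_a$ exactly when $e(a,\mathbf V)<\delta$. Thus (3) says that the $Z_a$ have no common point. By compactness, finitely many of them, $Z_{a_1},\dots,Z_{a_L}$, have none. Let $d_k(x)$ be the distance from $x$ to $Z_{a_k}$, or $1$ if that set is empty, and put
$$\bar a(x)=\frac{\sum_kd_k(x)\,a_k}{\sum_kd_k(x)}.$$
The denominator never vanishes, so $\bar a$ is continuous on $\mathbb R^h$. At $x=r(\mathbf V)$, only those $a_k$ with $e(a_k,\mathbf V)<\delta$ receive positive weight. Convexity gives $e\big(\bar a(r(\mathbf V)),\mathbf V\big)<\delta$ on $K$.

Finally, we realize $\bar a$ by the gate. Take $M$ larger than every entry of every $a_k$. Choose $\mathbf W_\mu$ with $\mathbf W_\mu\mathbf W_h=MA$, which is possible because each $2\mathbf v_i$ is a row of $\mathbf W_h\mathbf V$. Since $\bar a/M$ takes values in $(0,1)^6$, the function $\sigma_g^{-1}(\bar a/M)$ is continuous. Let $N$ approximate it on $r(K)$ within $\eta$ in each entry. As $\sigma_g$ is 1-Lipschitz,
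$$\big\|f(\mathbf V)-\bar a(r(\mathbf V))^TA\mathbf V\big\|\le\eta Mb\sum_{i,j}|A_{ij}|,$$
which is less than $\delta$ for small $\eta$. ∎

**Theorem (restated).** *For continuous equivariant $F:\Omega^\nu\to\mathbb R^3$, the bound (2) can be attained for every $\epsilon>0$:*

*(a) always, with a continuous $C(\mathbf V)$ independent of $\epsilon$;*

*(b) with some, equivalently every, constant $C>0$ exactly when $F$ has a continuous extension to $K$ that satisfies (3) for every $\delta>0$ and some $A=A(\delta)$;*

*(c) with a constant $C$ exactly when $F$ is uniformly continuous, provided the $c_i$ are bounded or $\nu\le5$.*

*Proof.* Condition (3) holds for every $\delta$ in the following *span case*: for some fixed $k\le5$, the target lies in $\operatorname{span}(\mathbf v_1,\dots,\mathbf v_k)$ at every $\mathbf V\in K$. To see this, let $A\mathbf V$ have rows $\mathbf v_1,\dots,\mathbf v_k,-\sum_{i\le k}\mathbf v_i$, padded with zeros. These rows sum to zero, so adding a large constant to all coefficients makes them positive without changing the combination.

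(a) The function $\rho(\mathbf V)=|\det(\mathbf v_1,\mathbf v_2,\mathbf v_3)|\prod_i\|\mathbf v_i\|$ is continuous and invariant on $K$, and is positive exactly on $\Omega^\nu$. Set $F_\epsilon=\max(0,1-\epsilon/\rho)\,F$ on $\Omega^\nu$, and $F_\epsilon=0$ on the rest of $K$. This function is equivariant, and it is continuous on $K$ because it vanishes wherever $\rho<\epsilon$. It falls under the span case with $k=3$, so the Lemma gives a form with $\|F_\epsilon-f\|<\epsilon$. Hence, throughout $\Omega^\nu$,
$$\|F-f\|<\epsilon\,\big(1+\|F\|/\rho\big).$$
This implies (2) with $C=(1+\|F\|/\rho)/(6b)$.

(b) A continuous extension of $F$ is equivariant by density, so sufficiency is the Lemma with $\delta=3bC\epsilon$. Conversely, suppose that forms converge to $F$ uniformly on $\Omega^\nu$. They are continuous, so they are uniformly Cauchy on $K$ and converge there to a continuous extension of $F$. Any form within $\delta$ of that extension witnesses (3), with $A=\mathbf W_\mu\mathbf W_h$ and $a$ its gate vector at $\mathbf V$.

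(c) Uniform continuity on $\Omega^\nu$ is equivalent to having a continuous extension to $K$. By (b), it suffices to show that such an extension falls under the span case.

If the $c_i$ are bounded, approach $\mathbf V\in K$ from $\Omega^\nu$ along a sequence on which the $c_i$ converge. In the limit, $F(\mathbf V)\in\operatorname{span}(\mathbf v_1,\mathbf v_2,\mathbf v_3)$.

If $\nu\le5$, we argue as in Villar et al. (2021). Let $R$ fix the span of the rows of $\mathbf V$ and negate its orthogonal complement. Then $F(\mathbf V)=F(\mathbf VR)=F(\mathbf V)R$, so $F(\mathbf V)$ lies in that span. ∎

**Dense layers.** The following argument is standard (see Chen et al., 1992; Pinkus, 1999). Outputs can be treated separately by concatenating hidden units. The functions $\exp(w\cdot x)$ span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, such an algebra is dense in the continuous real functions on a compact set. It therefore suffices to approximate $\exp t$ on a compact interval.

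Divide the interval by equally spaced points $t_0<\dots<t_p$. Put $\Delta_k=\exp t_k-\exp t_{k-1}$ and $\Delta=\max_k\Delta_k$, and consider
$$S_\lambda(t)=\exp t_0+\sum_{k=1}^p\Delta_k\,\sigma^+\big(\lambda(t-t_k)\big).$$
Let $t_j$ be a grid point nearest to $t$. Every other grid point is at least half a spacing from $t$. As $\lambda\to\infty$, the sigmoids with $k<j$ therefore tend to $1$ and those with $k>j$ tend to $0$, uniformly in $t$. Comparing both $S_\lambda(t)$ and $\exp t$ with $\exp t_j$ gives
$$\sup_t|S_\lambda(t)-\exp t|\le\big(2+\sup|\sigma^+|\big)\Delta+o(1).$$
Choosing the grid fine and then $\lambda$ large makes this arbitrarily small. ∎
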